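# The Exact Cost of Unifying Perturbation and Gradient Based Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal et al. (2021) showed that LIME with Gaussian perturbations equals SmoothGrad, so it can be computed from a number of gradients that does not grow with the dimension. We determine how far this unification extends. Every linear perturbation based explanation, for every perturbation distribution, equals a SmoothGrad with matrix weights, and this is essentially the best way to compute it from gradients. On Lipschitz models, the minimax error with $n$ gradient queries in dimension $d$ lies between $K/(\sqrt n+\pi d)$ and $K/\sqrt n$, where $K$ is a transport norm of the explanation. When error is measured relative to the root mean square gradient, weighted SmoothGrad is within a factor $\sqrt2$ of every adaptive randomized gradient algorithm, at every budget. We deduce that LIME can be computed from $O(\epsilon^{-2}\log^2(1/\epsilon))$ gradients for every isotropic log-concave distribution, and that this rate is optimal. In contrast, we construct a distribution with bounded log-Sobolev constant for which $\Omega(d)$ queries are necessary, even when each query returns both a value and a gradient.

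## 1 Introduction

Local explanation methods come in two families. Perturbation based methods such as LIME and SHAP (Ribeiro et al., 2016; Lundberg and Lee, 2017) combine values of the model near an input. Gradient based methods such as SmoothGrad (Smilkov et al., 2017) combine its gradients. The first family lets the user choose a meaningful neighborhood. The second is cheap, because one backward pass gives information about all $d$ features.

Agarwal et al. (2021) used Stein's lemma to show that the two coincide for Gaussian neighborhoods, and asked for further connections of this kind. Gaussian neighborhoods ignore constraints, skewness and nonlinear dependence between features. This raises two questions. Which perturbation based explanations have a cheap gradient based counterpart? And when no good Stein identity is available, can an adaptive or nonlinear use of gradients take its place?

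Our contributions are as follows.

- **The exact cost for Lipschitz models.** For every linear perturbation based explanation, we find the minimax error of gradient algorithms, including the leading constant. For unbiased algorithms the answer is exact at every budget (Theorem 1).
- **Stein identities are necessary.** Any algorithm with small relative error yields an approximate Stein identity with small weights. Hence weighted SmoothGrad is optimal up to a factor $\sqrt2$, and we obtain a necessary and sufficient condition for dimension-free computation (Theorem 2).
- **Log-concavity is sufficient.** The dimension-free equivalence extends to all isotropic log-concave perturbations, at a sharp extra cost of $\log^2(1/\epsilon)$ (Theorem 3).
- **Concentration is not sufficient.** Under a log-Sobolev inequality alone, gradients may save only a constant factor over black box queries (Theorem 4).

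All lower bounds allow exact answers and adaptive queries anywhere in $\mathbb R^d$.

## 2 Preliminaries

A *model* is a continuously differentiable $f:\mathbb R^d\to\mathbb R$ with bounded gradient. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_{\rm HS}$, $\|\cdot\|_*$ for the operator, Hilbert–Schmidt and nuclear norms. The letters $c,C$ denote positive universal constants.

### 2.1 Weighted SmoothGrad

A *weighted SmoothGrad* consists of a distribution $Q$ and a matrix field $M$, neither depending on $f$. It outputs
$$\frac1n\sum_{t=1}^nM(y_t)\nabla f(y_t),\qquad y_1,\dots,y_n\overset{\rm iid}{\sim}Q .$$
SmoothGrad is the case where $Q$ is Gaussian and $M=I$.

### 2.2 LIME and Other Perturbation Based Explanations

Let $a\sim P$, where $P$ is any distribution on $\mathbb R^d$ with finite second moment. An *explanation* is a map
$$Tf=\mathbb E[w(a)f(a)],\qquad w:\mathbb R^d\to\mathbb R^d,\quad \mathbb Ew(a)=0,\quad \mathbb E|w(a)|^2<\infty .$$
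Unregularized LIME, written $\mathrm{LIME}_P$, is the least squares slope of $f$ under $P$. It has $w(a)=\mathrm{Cov}(P)^{-1}(a-\mathbb Ea)$, and a proximity kernel can be absorbed into $P$. Ridge LIME, occlusion, and baseline or marginal Shapley values also have this form.

We call $P$ *isotropic* if it has mean $0$ and covariance $I$. Mean $x$ and covariance $\sigma^2I$ reduce to this case by passing to $f(x+\sigma\,\cdot)/\sigma$.

### 2.3 Our Setting and Assumptions

An algorithm knows $P$ and $w$, and makes $n\ge1$ queries. It may be adaptive, randomized and nonlinear; we only require Borel measurability. A *gradient algorithm* receives $\nabla f(y)$ at a query $y$. A *first-order algorithm* also receives $f(y)$.

The *error* on $f$ is $(\mathbb E|\hat T-Tf|^2)^{1/2}$, where $\hat T$ is the output. An algorithm has *relative error* $\epsilon$ if, on every model, its error is at most $\epsilon\|\nabla f\|_P$, where
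$$\|\nabla f\|_P=(\mathbb E|\nabla f(a)|^2)^{1/2}.$$
This implies error at most $\epsilon$ on all 1-Lipschitz models. For Gaussian $P$, SmoothGrad has relative error $n^{-1/2}$.

For a vector field $F:\mathbb R^d\to\mathbb R^d$ with Jacobian $DF=(\partial_jF_i)_{ij}$, put $\langle T,F\rangle=\mathbb E[w(a)\cdot F(a)]$.

## 3 Equivalence and Optimality

### 3.1 Lipschitz Models

Define
$$K(T)=\sup\{\langle T,F\rangle:\ F\in C_c^\infty,\ \|DF(y)\|_*\le1\text{ for all }y\}.$$
This is a vector-valued Kantorovich norm. It is at most $\mathbb E[|w(a)||a|]$, since each such $F$ is 1-Lipschitz. Let $e_n(T)$ be the minimax error of $n$-query gradient algorithms over 1-Lipschitz models.

**Theorem 1.** *For every explanation $T$ there are $Q$ and $M$, with $\|M\|\le K(T)$, such that $Tf=\mathbb E_Q[M\nabla f]$ for all models. Moreover,*
$$\frac{K(T)}{\sqrt n+\pi d}\le e_n(T)\le\frac{K(T)}{\sqrt n}.$$
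*Among unbiased gradient algorithms, the minimax error is exactly $K(T)/\sqrt n$ for every $n$.*

*Proof sketch.* The representation follows by duality. For the lower bound, we hide a random vector $\theta$ in the model $\theta\cdot F$. We then add rapid oscillations that barely change the explanation but make each gradient look like a fresh random vector. Choosing its covariance close to $(DF^\top DF)^{1/2}$ makes both the squared Lipschitz constant and the Fisher information per query about $\|DF\|_*$. See Appendix A. ∎

For Gaussian LIME we have $K=1$ (Proposition 2). Thus SmoothGrad itself is exactly minimax among unbiased gradient algorithms.

### 3.2 Every Budget

When $n$ is small, it can pay to accept some bias. Call a matrix field $\tau$ an *$\epsilon$-Stein kernel* for $T$ if
$$\big|Tf-\mathbb E[\tau(a)\nabla f(a)]\big|\le\epsilon\|\nabla f\|_P\quad\text{for all models }f .$$
Let $\kappa(\epsilon)\in[0,\infty]$ be the infimum of $\mathbb E\|\tau(a)\|^2$ over square-integrable such kernels. Let $\Lambda\in[0,\infty]$ be the least constant with $|Tf|\le\Lambda\|\nabla f\|_P$ for all $f$. For isotropic LIME, $\Lambda^2$ is at most the Poincaré constant of $P$, because $|Tf|^2\le\operatorname{Var}f$.

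**Theorem 2.** *Let $T$ be any explanation, $n\ge1$ and $\epsilon>0$.*

1. *If $\kappa(\epsilon)<\infty$, some $n$-query weighted SmoothGrad has relative error $(\epsilon^2+\kappa(\epsilon)/n)^{1/2}$.*
2. *If some $n$-query gradient algorithm has relative error $\epsilon$, then $\kappa(\epsilon)\le n\epsilon^2$.*
3. *If some $n$-query first-order algorithm has relative error $\epsilon$, then $\kappa(\epsilon)\le n(\epsilon+\Lambda)^2$.*

*Proof sketch.* Part 1 is importance sampling. If no small kernel exists, duality supplies a field $F$ certifying this. The construction for Theorem 1, now with Gaussian signal and noise, turns $F$ into a hard family of models. Each value query removes at most one direction of uncertainty. See Appendix A. ∎

By parts 1 and 2, **any gradient algorithm can be replaced by a weighted SmoothGrad with the same number of queries and at most $\sqrt2$ times the relative error.**

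By parts 1 and 3, a family of explanations with bounded $\Lambda$ is computable to every fixed relative error with a dimension-free number of first-order queries **if and only if** $\kappa(\epsilon)$ is bounded on the family for each $\epsilon>0$.

## 4 Convergence Analysis

We now apply these characterizations to $T=\mathrm{LIME}_P$.

### 4.1 Log-Concave Perturbations

This class includes uniform distributions on convex bodies and Gaussians restricted by convex constraints.

**Theorem 3.** *Let $d\ge2$, $0<\epsilon\le c$ and $\ell=\log\min\{d,1/\epsilon\}$.*

1. *For every isotropic log-concave $P$, a weighted SmoothGrad achieves relative error $\epsilon$ with $C\ell^2/\epsilon^2$ queries, and $K(T)\le C\log d$.*
2. *For the product of centered standard exponentials, every gradient algorithm with relative error $\epsilon$ needs $c\ell^2/\epsilon^2$ queries, and $K(T)\ge c\log d$.*
3. *If $d\ge\epsilon^{-2}\log^2(1/\epsilon)$, the query lower bound in part 2 also holds for first-order algorithms that only need error $\epsilon$ on 1-Lipschitz models.*

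*Proof sketch.* We compute the gradient at a sample from $P$, carry it along the linearized Langevin flow of $P$, and integrate over time. This uses no further model queries. Convexity keeps the vector from growing. The recently proved Kannan–Lovász–Simonovits (KLS) theorem lets us stop at time $O(\log(1/\epsilon))$. The lower bounds use models that detect which feature is largest. See Appendix B.1. ∎

### 4.2 Concentration Does Not Suffice

A distribution has log-Sobolev constant at most $C$ if $\operatorname{Ent}(g^2)\le C\,\mathbb E|\nabla g|^2$ for all bounded smooth $g$ with bounded gradient. This implies Gaussian concentration and a Poincaré inequality. For isotropic distributions it also gives an exact Stein kernel with $\mathbb E\|\tau\|_{\rm HS}^2=O(d)$, the same order as for the Gaussian (Courtade et al., 2019). Nevertheless, the advantage of gradients can disappear.

**Theorem 4.** *For every sufficiently large even $d$, there is an isotropic $P$ with a smooth positive density and log-Sobolev constant at most $C$ such that, for relative error $\epsilon\le c$:*

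1. *gradient algorithms need $cd/\epsilon^2$ queries, and first-order algorithms need $cd$ queries;*
2. *$Cd/\epsilon^2$ value queries suffice.*

*Moreover $K(T)\ge cd^{1/6}$, so the cost for Lipschitz models in Theorem 1 also grows polynomially.*

*Proof sketch.* Half of the features are Gaussian. The other half lie on the edges of a small cube whose vertices are correlated with the Gaussian features. The edges are short enough to preserve the log-Sobolev inequality. A model can encode $d/2$ unrelated effects along them, while its gradient on an edge reveals only one. See Appendix B.2. ∎

## 5 Additional Properties

Two elementary facts complete the comparison with the Gaussian case. Proofs are in Appendix C.

**Proposition 1 (Robustness).** *If $P$ is isotropic and $f$ is $L$-Lipschitz, then the LIME explanation $x\mapsto\sigma^{-1}\mathbb E[af(x+\sigma a)]$ is $(L/\sigma)$-Lipschitz.*

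Robustness therefore holds even for the distribution in Theorem 4.

**Proposition 2 (Necessity of weights).** *For isotropic $P$ and $d\ge2$, we have $K(\mathrm{LIME}_P)\ge1$. The following are equivalent: $K(\mathrm{LIME}_P)=1$; $\mathrm{LIME}_Pf=\mathbb E_Q\nabla f$ for some $Q$ and all $f$; $P$ is rotation invariant.*

## 6 Related Work

**Unifying explanations.** Agarwal et al. (2021) prove the Gaussian identity, robustness, and upper bounds on sample size. Han et al. (2022) describe eight methods through a common approximation objective. Neither work gives query lower bounds. Weighted gradient representations also appear as pathwise derivative estimators (Jankowiak and Obermeyer, 2018). Our contribution is their optimality among all algorithms.

**Stein kernels.** Landsman and Nešlehová (2008) extend Stein's lemma to elliptical laws. Courtade et al. (2019) construct kernels from a Poincaré inequality by a Hilbert space argument, with Hilbert–Schmidt bounds. Fathi (2019) obtains bounded kernels under uniform log-concavity. The transport estimates of Mikulincer and Shenfeld (2024) handle isotropic log-concave laws with polylogarithmic losses in $d$. The upper bound in Theorem 3 combines a standard semigroup identity (Bakry et al., 2014) with the KLS theorem (Bizeul et al., 2026, building on a criterion of Song and Zhang). Its independence of dimension comes from that theorem.

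**Optimal randomized algorithms.** Theorem 1 is analogous to Mathé's (1995) exact minimax error for Monte Carlo integration. Nonadaptive methods are not automatically optimal for linear problems (Heinrich, 2024). Our proofs borrow vector transport duality (see Ryu et al., 2018), oscillating functions from the theory of gradient Young measures (Kinderlehrer and Pedregal, 1991), the van Trees argument (Gill and Levit, 1995), and Bakhvalov's classical method of disjoint bumps.

## 7 Future Work

For globally Lipschitz models, Theorem 1 does not determine the error of biased algorithms when $n\ll d^2$, and it does not cover value queries. In particular, we do not know whether a log-Sobolev inequality gives dimension-free complexity at fixed accuracy on that class. We also count only model queries. The optimal weights solve a convex problem that does not involve the model, and learning them efficiently from samples of $P$ remains open.

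## A Proofs of Section 3

### A.1 Duality

By cutting off and mollifying, every model and its gradient are pointwise limits of $C_c^\infty$ functions and their gradients, with a uniform gradient bound. Dominated convergence therefore extends the identities and bias bounds below from $C_c^\infty$ to all models.

For a field $F$ whose components are models, put
$$G=\mathbb E[DF(a)DF(a)^\top],\qquad \alpha(F)=\operatorname{tr}G^{1/2},\qquad \gamma(F)=(\mathbb E\|DF(a)\|_*^2)^{1/2}.$$
Since $\operatorname{tr}G\le\gamma(F)^2$, Cauchy–Schwarz gives
$$\alpha(F)\le\sqrt{\operatorname{rank}G}\;\gamma(F).\tag{1}$$

**Lemma 1.** *(i) The representation in Theorem 1 exists. (ii) For $\epsilon,k\ge0$, we have $\kappa(\epsilon)\le k^2$ if and only if*
$$\langle T,F\rangle\le\epsilon\,\alpha(F)+k\,\gamma(F)\quad\text{for all }F\in C_c^\infty.\tag{2}$$
*In that case the infimum defining $\kappa(\epsilon)$ is attained, and (2) holds for all fields whose components are models.*

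*Proof.* (i) Consider continuous matrix fields vanishing at infinity, with norm $\sup_y\|X(y)\|_*$. The functional $DF\mapsto\langle T,F\rangle$ has norm $K(T)$ on a subspace. By the Hahn–Banach and Riesz theorems, it is represented by a matrix-valued measure whose total variation in operator norm is $K(T)$. Write this measure as $M\,dQ$, with $Q$ a probability measure and $\|M\|\le K(T)$. Testing on fields with one nonzero component gives $Tf=\mathbb E_Q[M\nabla f]$.

(ii) In $H=L^2(P;\mathbb R^{d\times d})$, consider the weakly compact convex sets
$$\mathcal A=\{\eta:\mathbb E\eta\eta^\top\preceq\epsilon^2I\},\qquad \mathcal B=\{\tau:\mathbb E\|\tau\|^2\le k^2\}.$$
The set $\mathcal A$ consists of the operators $g\mapsto\mathbb E[\eta g]$ from $L^2(P;\mathbb R^d)$ to $\mathbb R^d$ of norm at most $\epsilon$. By duality of the operator and nuclear norms, the support functions of $\mathcal A$ and $\mathcal B$ at $DF$ are $\epsilon\alpha(F)$ and $k\gamma(F)$.

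Suppose (2) holds. Then $DF\mapsto\langle T,F\rangle$ is well defined on a subspace of $H$. By Hahn–Banach it has an extension dominated by the support function of the closed convex set $\mathcal A+\mathcal B$. The extension is therefore represented by some $\eta+\tau\in\mathcal A+\mathcal B$. Thus $Tf-\mathbb E[\tau\nabla f]=\mathbb E[\eta\nabla f]$, and $\tau$ is an $\epsilon$-Stein kernel.

Conversely, let $\tau$ be an $\epsilon$-Stein kernel. The map $\nabla f\mapsto Tf-\mathbb E[\tau\nabla f]$ extends to an operator in $\mathcal A$. This gives (2) with $k^2=\mathbb E\|\tau\|^2$, for all fields whose components are models. Taking the infimum gives (2) with $k^2=\kappa(\epsilon)$. The previous paragraph then gives attainment. ∎

### A.2 Making Exact Gradients Look Noisy

Fix $F\in C_c^\infty$ and a random vector $\theta\in\mathbb R^d$. Write $A(y)=DF(y)$ and $B=\mathbb E[w(a)F(a)^\top]$. Then
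$$T(\theta\cdot F)=B\theta,\qquad \operatorname{tr}B=\langle T,F\rangle .$$

**The noisy oracle.** A *noise rule* assigns measurably to each $(\theta,y)$ a distribution of vectors $v_1,\dots,v_d$ and numbers $m_1,\dots,m_d\in[-1,1]$. At a query $y$, the noisy oracle draws fresh $(v,m)$ and then independent signs $s_j$ with means $m_j$. It returns
$$A(y)^\top\theta+\xi,\qquad \xi=\sum_j(s_j-m_j)v_j .$$
In the first-order setting it also returns $\theta\cdot F(y)$ exactly.

We assume that the law of $\xi$ is weakly continuous in $y$. We also assume that the $v_j$ are uniformly bounded, or vanish for $y$ outside a compact set. Let $R_n$ be the infimum of the mean squared error for estimating $B\theta$ from $n$ adaptive queries to this oracle.

**The models.** Let $h_m$ be the 1-periodic function with $h_m(0)=0$ such that $h_m'+m$ equals $1$ on $(0,\frac{1+m}2)$ and $-1$ on $(\frac{1+m}2,1)$. Let $h_{m,k}$ be its mollification at scale $1/k$. Then $|h_{m,k}|\le1$ and $|h_{m,k}'+m|\le1$. Also $h'_{m,k}=h_m'$ outside a fraction $O(1/k)$ of each period.

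Tile $\mathbb R^d$ by cubes of side $1/k$, with a uniformly random shift. In each cube use a translate $\chi$ of a fixed smooth cutoff. It takes values in $[0,1]$, is supported in the interior, and equals $1$ on a subcube of relative volume $1-1/k$. Independently for each cube, draw $(v,m)$ from the noise rule at its center, and draw independent uniform $U_j\in[0,1]$. On that cube set
$$N_k(y)=\frac{\chi(y)}\lambda\sum_jh_{m_j,k}(\lambda v_j\cdot y+U_j),\qquad \lambda=kd\,(1+\sup|\nabla\chi|).$$
Then
$$|N_k|\le\frac1k,\qquad \Big|\nabla N_k-\chi\sum_jh'_{m_j,k}(\lambda v_j\cdot y+U_j)\,v_j\Big|\le\frac1k.\tag{3}$$

To handle queries of unlimited precision, we add one more term. Fix $\delta>0$ and let $W(y)=e^{-|y|^2}p(y)$, where $p$ is an independent random polynomial of degree less than $2n$. Its coefficient vector $\omega$ has a continuous density $g$, supported in a ball so small that $|W|,|\nabla W|\le\delta$ everywhere. Define the random model
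$$f_k=\theta\cdot F+N_k+W .$$
It satisfies
$$|Tf_k-B\theta|\le(\delta+1/k)\,\mathbb E|w(a)|.\tag{4}$$

**Lemma 2.** *Every $n$-query algorithm satisfies $\liminf_{k\to\infty}\mathbb E|\hat T(f_k)-B\theta|^2\ge R_n$.*

*Proof.* We may assume that the algorithm never repeats a query. Condition on its random seed and on $\theta$. Every possible answer sequence $z$ then determines a tuple $\mathbf y(z)$ of $n$ distinct query points. Write $J_{\mathbf y}f$ for the answers of $f$ at a tuple $\mathbf y$.

*Step 1: fixed points.* Fix a tuple $\mathbf y$ of distinct points. For large $k$, they lie in different cubes. With probability tending to one, they all lie where $\chi=1$. Given the shift, different cubes use independent draws, and the phases $\lambda v_j\cdot y+U_j$ are independent and uniform modulo 1. By (3) and weak continuity, $J_{\mathbf y}N_k$ converges in law to a vector $\Xi_{\mathbf y}$. Its gradient entries are independent copies of the oracle noise at these points, and its value entries, if present, are zero.

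*Step 2: the density of an adaptive transcript.* The linear map $L_{\mathbf y}:\omega\mapsto J_{\mathbf y}W$ is surjective. Indeed, an affine function times $\prod_{j\ne i}|y-y_j|^2$ can have any value and gradient at $y_i$, while both vanish at the other points. Hence $J_{\mathbf y}W$ has the bounded continuous density
$$p_{\mathbf y}(s)=\det(L_{\mathbf y}L_{\mathbf y}^\top)^{-1/2}\int_{\{L_{\mathbf y}\omega=s\}}g .$$

Suppose each answer is the answer of $W$ plus an offset determined by the earlier answers. Write $o(z)$ for the vector of offsets. Then the adaptive transcript has density
$$p_{\mathbf y(z)}\big(z-o(z)\big).\tag{5}$$
To see this, note that the coefficients consistent with the first $t-1$ answers form an affine subspace. On that subspace the next answer is a fixed surjective affine function. Apply Fubini's theorem successively on these $n$ subspaces. The Jacobian factors multiply to the Gram determinant factor above, as they do for fixed queries.

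*Step 3: the limit.* Condition on $N_k$, apply (5), and average. The transcript on $f_k$ has density
$$\mathbb E\,p_{\mathbf y(z)}\big(z-J_{\mathbf y(z)}(\theta\cdot F)-J_{\mathbf y(z)}N_k\big).$$
For each $z$, the tuple $\mathbf y(z)$ is fixed. By Step 1, this expression converges to the same one with $\Xi_{\mathbf y(z)}$ in place of $J_{\mathbf y(z)}N_k$.

Now run the algorithm on the noisy oracle's answers plus the answers of a privately drawn $W$. Generate each oracle noise from the query point and a fresh uniform seed. Conditioning on these seeds and applying (5) shows that this run has exactly the limiting density. It is a valid noisy-oracle algorithm, so its mean squared error is at least $R_n$. Fatou's lemma, over $z$, $\theta$ and the algorithm's seed, finishes the proof. ∎

### A.3 Proof of Theorem 1

The representation in Lemma 1 gives an unbiased estimator with error at most $K(T)/\sqrt n$.

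For the lower bound, take $F\in C_c^\infty$ with $\sup_y\|A(y)\|_*<1$. Choose $\delta\in(0,1/3)$ so small that $\sup_y\|A(y)\|_*+d\delta\le(1-3\delta)^2$. The range of $A$ is compact. So there are finitely many matrices $A_l$ in this range and a continuous partition of unity $(\psi_l)$ such that $\psi_l(y)>0$ implies $\|A(y)-A_l\|\le\delta$.

Let $(e_{lj})_j$ be an orthonormal eigenbasis of $A_l^\top A_l$, and put $\sigma_{lj}=|A_le_{lj}|+\delta$. Then
$$\sum_j\sigma_{lj}\le(1-3\delta)^2,\qquad |A(y)e_{lj}|\le\sigma_{lj}\ \text{ whenever }\psi_l(y)>0 .$$

Fix $r\in(0,1)$ and let $b=r/\sqrt d$. Give the coordinates of $\theta$ independent densities $b^{-1}\cos^2(\pi t/2b)$ on $[-b,b]$. Then $|\theta|\le r$, and the Fisher information of this prior has trace $\pi^2d^2/r^2$.

The noise rule draws $l$ with probability $\psi_l(y)$ and sets
$$v_j=\sqrt{\sigma_{lj}}\,e_{lj},\qquad m_j=\frac{\theta\cdot A(y)e_{lj}}{\sqrt{\sigma_{lj}}}.$$
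We have $|m_j|\le r$ and $\sum_jm_jv_j=A(y)^\top\theta$. The law of the noise is weakly continuous in $y$.

*The models are admissible.* By (3) and uniform continuity of $A$, the gradient of $f_k$ is everywhere within $\delta+o(1)$ of a vector $\sum_j(m_j+\chi h'_{m_j,k})v_j$. Its coefficients lie in $[-1,1]$ and the $v_j$ are orthogonal, so its norm is at most $1-3\delta$. Thus $f_k$ is surely 1-Lipschitz for large $k$.

*The noisy problem is hard.* The oracle's answer is $\sum_js_jv_j$. We may also reveal $l$ and all the signs. The law of $l$ given $y$ does not depend on $\theta$. So the Fisher information of one answer has trace
$$\sum_j\frac{|\nabla_\theta m_j|^2}{1-m_j^2}\le\frac{\sum_j\sigma_{lj}}{1-r^2}\le\frac1{1-r^2}.$$

Fix the algorithm's seed, so that the transcript takes finitely many values. Let $S$ be the gradient in $\theta$ of the log joint density of $\theta$ and the transcript. It is the prior score plus $n$ martingale differences, so
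$$\mathbb E|S|^2\le\frac{\pi^2d^2}{r^2}+\frac n{1-r^2}.$$
For $r^2=\pi d/(\sqrt n+\pi d)$, the right side equals $(\sqrt n+\pi d)^2$.

The prior vanishes on its boundary, so integration by parts gives $\mathbb E[(\hat T-B\theta)\cdot S]=\operatorname{tr}B$. By Cauchy–Schwarz,
$$\sqrt{R_n}\ge\frac{\langle T,F\rangle}{\sqrt n+\pi d}.$$
Lemma 2 and (4) give $e_n(T)\ge\sqrt{R_n}-\delta\,\mathbb E|w(a)|$. Let $\delta\to0$ and take the supremum over $F$.

*Unbiased algorithms.* Suppose an unbiased $n$-query algorithm has worst-case error $e$. Averaging $j$ independent runs gives $e/\sqrt j\ge K(T)/(\sqrt{nj}+\pi d)$. Letting $j\to\infty$ gives $e\ge K(T)/\sqrt n$. ∎

### A.4 Proof of Theorem 2

**Part 1.** Let $\tau$ attain $\kappa=\kappa(\epsilon)$. If $\kappa=0$, take $M=0$. Otherwise put $q=\|\tau\|^2/\kappa$, $dQ=q\,dP$, and $M=\tau/q$ on $\{q>0\}$. The bias is at most $\epsilon\|\nabla f\|_P$, and $\mathbb E_Q|M\nabla f|^2\le\kappa\|\nabla f\|_P^2$. The claim follows.

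**The hard family.** Fix $F\in C_c^\infty$ and $\eta>0$. Put
$$\Gamma=(G+\eta I)^{-1/2},\qquad t=\frac{\sqrt n}{\gamma(F)+\eta},\qquad D=\operatorname{tr}\Gamma^{-1}+\frac nt .$$
As $\eta\to0$, we have $D\to\alpha(F)+\sqrt n\,\gamma(F)$.

Let $\theta\sim\mathcal N(0,\Gamma)$. The noise rule has all $m_j=0$, $v_2=\dots=v_d=0$, and
$$v_1\sim\mathcal N(0,\Omega(y)),\qquad \Omega=t\,\|A\|_*\,(A^\top A)^{1/2}.$$
The matrix field $\Omega$ is continuous and compactly supported. The oracle noise is $\mathcal N(0,\Omega(y))$.

Here $N_k$ is independent of the centered vector $\theta$. By (3),
$$\limsup_k\mathbb E\|\nabla(\theta\cdot F+N_k)\|_P^2\le\operatorname{tr}(\Gamma G)+t\gamma(F)^2\le D .$$
Apply the relative error guarantee to $f_k$. Use Lemma 2 and (4), and let $\delta\to0$. This gives
$$R_n\le\epsilon^2D.\tag{6}$$

**Part 2.** The signal $A^\top\theta$ lies in the range of $\Omega$. The choice of each query depends only on the past and on the algorithm's seed. So the posterior of $\theta$ is Gaussian with precision
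$$H=\Gamma^{-1}+\sum_{i=1}^nA(y_i)\,\Omega(y_i)^{+}A(y_i)^\top,$$
where $+$ denotes the pseudoinverse. Each term in the sum has trace $1/t$ or $0$, so $\operatorname{tr}H\le D$. The posterior mean squared error is at least
$$\|BH^{-1/2}\|_{\rm HS}^2\ge\frac{(\operatorname{tr}B)^2}{\operatorname{tr}H}\ge\frac{(\operatorname{tr}B)^2}{D}.$$
With (6), this gives $\langle T,F\rangle\le\epsilon D$. Letting $\eta\to0$ gives (2) with $k=\epsilon\sqrt n$. Lemma 1 completes the proof.

**Part 3.** The values impose at most $n$ exact linear constraints on $\theta$. The posterior covariance becomes $H^{-1/2}(I-\Pi)H^{-1/2}$, where $\Pi$ is an orthogonal projection of rank at most $n$.

Let $\Pi'$ be the orthogonal projection onto the range of $BH^{-1/2}\Pi$. Since $(I-\Pi')BH^{-1/2}\Pi=0$, the posterior root mean squared error is at least
$$\|BH^{-1/2}(I-\Pi)\|_{\rm HS}\ge\|(I-\Pi')BH^{-1/2}\|_{\rm HS}\ge\frac{\operatorname{tr}B-\operatorname{tr}(\Pi'B)}{\sqrt D}.$$
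The columns of $B$ are the vectors $TF_j$. Hence
$$\operatorname{tr}(\Pi'B)\le\sqrt n\,\|B\|_{\rm HS}\le\sqrt n\,\Lambda\sqrt{\operatorname{tr}G}\le\sqrt n\,\Lambda\gamma(F).$$
With (6), we get $\langle T,F\rangle\le\epsilon D+\sqrt n\,\Lambda\gamma(F)$. Letting $\eta\to0$ gives (2) with $k=(\epsilon+\Lambda)\sqrt n$. ∎

## B Proofs of Section 4

### B.1 Proof of Theorem 3

We use the KLS theorem (Bizeul et al., 2026, Theorem 1.1): *there is a universal $C_0\ge1$ such that every isotropic log-concave $P$ satisfies $\operatorname{Var}_Pf\le C_0\|\nabla f\|_P^2$ for all locally Lipschitz $f\in L^2(P)$.*

**Part 1.** First suppose $P$ has density $e^{-V}$, with $V$ smooth and convex and $\nabla^2V$ bounded. Let
$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t,\qquad X_0=y,$$
where $B_t$ is Brownian motion. The derivative $Y_t=\partial X_t/\partial y$ solves $\dot Y_t=-\nabla^2V(X_t)Y_t$ with $Y_0=I$. Hence $\|Y_t\|\le1$, and $u_t(y)=\mathbb EX_t$ satisfies $\|Du_t\|\le1$.

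The generator $\mathcal L=\Delta-\nabla V\cdot\nabla$ and its semigroup are symmetric in $L^2(P)$. So for $f\in C_c^\infty$,
$$\frac d{dt}\mathbb E_P[u_tf]=\mathbb E_P[u_t\mathcal Lf]=-\mathbb E_P[Du_t\nabla f].$$
Put $\tau=\int_0^sDu_t\,dt$. Then $\|\tau\|\le s$ and $Tf-\mathbb E_P[\tau\nabla f]=\mathbb E_P[u_sf]$.

For a unit vector $v$, the function $v\cdot u_0$ has mean zero and variance one. The Poincaré inequality gives $\|v\cdot u_s\|_{L^2(P)}\le e^{-s/C_0}$, and therefore
$$|\mathbb E_P[u_sf]|\le e^{-s/C_0}\sqrt{C_0}\,\|\nabla f\|_P.$$
Thus (2) holds with $k=s=C_0\log(\sqrt{C_0}/\epsilon)$, for every $\epsilon\in(0,1)$.

For general $P$, apply this to the law of $\sqrt{1-\eta}\,a+\sqrt\eta\,Z$, with $Z$ an independent standard Gaussian. This law is isotropic and log-concave, with smooth potential and $0\preceq\nabla^2V\preceq I/\eta$. For fixed $F\in C_c^\infty$, both sides of (2) converge as $\eta\to0$. So $\kappa(\epsilon)\le C\log^2(1/\epsilon)$ for all $\epsilon\le1/2$.

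Taking $\epsilon=1/d$ in (2) and using (1) gives $\langle T,F\rangle\le C(\log d)\gamma(F)$. Therefore $K(T)\le C\log d$ and $\kappa(0)\le C\log^2d$. Combining the two bounds gives $\kappa(\epsilon/\sqrt2)\le C\ell^2$. Now apply Theorem 2(1).

**Part 2.** Write $a_i=E_i-1$ with $E_i$ independent standard exponentials. Fix $m\le d$. Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $0$ below $0.6$ and to $1$ above $0.8$. For $i\le m$, put
$$\varphi_i(y)=\zeta\Big(e^{2y_i}\Big/\sum_{j\le m}e^{2y_j}\Big).$$
These functions have disjoint supports, and $|\nabla\varphi_i|\le C_1$ for a universal $C_1$.

With probability at least $3/4$, all $E_j$ with $j\le m$, $j\ne i$ are at most $\log4m$. Also $\mathbb E[e^{2E_j};E_j\le\log4m]\le4m$. By Markov's inequality, the sum of $e^{2E_j}$ over these $j$ is at most $16m^2$ with probability at least $1/2$. Independently, $E_i\ge\log8m$ with probability $1/(8m)$. When both events occur, $\varphi_i(a)=1$.

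By symmetry and disjointness, $\mathbb E\varphi_i(a)\le1/m$. So for $m$ above a universal constant,
$$\mathbb E[a_i\varphi_i(a)]\ge\frac{\log8m}{16m}-\frac1m\ge\frac{c\log m}m.\tag{7}$$

Let $F=(\varphi_1,\dots,\varphi_m,0,\dots,0)$. At each point $DF$ has at most one nonzero row, so $\|DF\|_*\le C_1$. Also $\langle T,F\rangle\ge c\log m$. Lemma 1 and (1) give
$$K(T)\ge c\log m,\qquad \sqrt{\kappa(\epsilon)}\ge c\log m-\epsilon\sqrt m .$$
Take $m=d$ in the first bound and $m=\lfloor\min\{d,1/\epsilon\}\rfloor$ in the second. When these are below a universal constant, use instead $K(T)\ge1$ and $\kappa(\epsilon)\ge(1-\epsilon)^2$, which follow by testing on linear models. Theorem 2(2) gives the query bound.

**Part 3.** Let $f=C_1^{-1}\sum_{i\le m}s_i\varphi_i$ with independent uniform signs. This model is 1-Lipschitz. Each answer depends on at most one sign, whose index is determined by the query point. Reveal that sign.

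After at most $m/2$ queries, at least $m/2$ signs remain independent and uniform. By (7), the conditional mean squared error is at least $c\log^2m/m$. This exceeds $\epsilon^2$ for $m=\lfloor c'\epsilon^{-2}\log^2(1/\epsilon)\rfloor\le d$, when $c'$ is a small constant and $\epsilon$ is small enough. ∎

### B.2 Proof of Theorem 4

**The distribution.** Let $d=2m$. Draw independent pairs $(x_i,u_i)$, $i\le m$, where $u_i$ is standard Gaussian and $x_i\in\{\pm1\}$ has conditional mean $\frac12\sin u_i$. Independently draw a uniform index $j\le m$ and a uniform $t\in[0,1]$. Let $b$ be the vector $x/\sqrt m$ with its $j$th coordinate multiplied by $t$. Thus $b$ lies on one of the $m$ half-edges at a vertex of a cube.

**The log-Sobolev inequality for $(u,b)$.** We use three standard facts (Bakry et al., 2014, Chapter 5):

- Log-Sobolev inequalities tensorize.
- Multiplying a measure by a density in $[\frac12,\frac32]$ changes the constant by a factor of at most 3.
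- $\operatorname{Ent}((h+s)^2)\le\operatorname{Ent}(h^2)+2\mathbb Eh^2$ for every constant $s$ (Rothaus's lemma).

Let $x^i$ be $x$ with its $i$th sign flipped. The first two facts, applied to the Gaussian and two-point inequalities, give
$$\operatorname{Ent}(H^2)\le C\,\mathbb E\Big[|\nabla_uH|^2+\sum_i\big(H(x,u)-H(x^i,u)\big)^2\Big].\tag{8}$$

Given a test function $g(u,b)$, put
$$g_0(x,u)=g(u,x/\sqrt m),\qquad H=(\mathbb E[g^2\mid x,u])^{1/2}.$$
Let $\mathcal E_i(x,u)$ be the average of $|\nabla g|^2$ over the $i$th half-edge at $x$. Let $\mathcal E=\frac1m\sum_i\mathcal E_i$, so that $\mathbb E\,\mathcal E=\mathbb E|\nabla g|^2$.

Half-edges have length $m^{-1/2}$, so $|g-g_0|^2\le\mathcal E_i/m\le\mathcal E$ on the $i$th one. The $i$th half-edges at $x$ and $x^i$ meet. Also, the conditional law of $b$ given $(x,u)$ does not depend on $u$. These facts give
$$(H-|g_0|)^2\le\frac{\mathcal E}m,\qquad |\nabla_uH|^2\le\mathcal E,$$
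$$\big(g_0(x,u)-g_0(x^i,u)\big)^2\le\frac2m\big(\mathcal E_i(x,u)+\mathcal E_i(x^i,u)\big).$$
Flipping one sign changes the density of $(x,u)$ by a factor of at most 3. Using the triangle inequality and summing over $i$ in (8), we get $\operatorname{Ent}(H^2)\le C\,\mathbb E|\nabla g|^2$.

Next apply Rothaus's lemma conditionally on $(x,u)$, with $h=g-g_0$. Since $\operatorname{Ent}(h^2)\le\sup h^2$, we get $\operatorname{Ent}(g^2\mid x,u)\le3\mathcal E$. The chain rule for entropy now gives
$$\operatorname{Ent}(g^2)=\operatorname{Ent}(H^2)+\mathbb E\operatorname{Ent}(g^2\mid x,u)\le C\,\mathbb E|\nabla g|^2 .$$

**A test field.** Fix three smooth functions on $\mathbb R$:

- $q$ is odd and nondecreasing, and equals $1$ on $[\frac12,\infty)$.
- $\zeta$ takes values in $[0,1]$, equals $1$ on $[-\frac12,\frac12]$, and is supported in $(-1,1)$.
- $\chi$ takes values in $[0,1]$, equals $1$ below $1$, and vanishes above $2$.

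With $k=m^{1/3}$, define
$$F_0(u,b)=\chi\Big(\frac1k\sum_i\zeta(\sqrt m\,b_i)^2\Big)\,\big(q(\sqrt m\,b_1),\dots,q(\sqrt m\,b_m),0,\dots,0\big).$$

On the support of $(u,b)$, at most one coordinate has $|\sqrt m\,b_i|<1$. There the cutoff is locally $1$ and $DF_0$ has at most one nonzero entry. Since $\mathbb E[u_ix_i]=\frac12e^{-1/2}$,
$$\mathbb E\|DF_0\|_*^2\le Cm,\qquad \mathbb E[(u,b)\cdot F_0]\ge\tfrac12e^{-1/2}(m-1).\tag{9}$$

At an arbitrary point where $DF_0\ne0$, we have $\sum_i\zeta(\sqrt m\,b_i)^2\le2k$. So at most $2k$ of the derivatives $q'(\sqrt m\,b_i)$ are nonzero. Differentiating the cutoff adds a rank-one term of norm at most $Cm/\sqrt k$. Therefore
$$\sup\|DF_0\|_*\le C\big(k\sqrt m+m/\sqrt k\big)\le Cm^{5/6}.\tag{10}$$

**Smoothing and whitening.** Let $y=(u,b)+\eta Z$, with $Z$ an independent standard Gaussian. Choose $\eta>0$ small enough that the bounds (9) hold for $y$ up to a factor of 2. This is possible because $F_0$ and $DF_0$ are bounded and continuous.

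Let $\Phi(u,b)=(u,b+\cos u)$, with the cosine applied coordinatewise. Both $\Phi$ and its inverse are 2-Lipschitz. The vector $(u,\cos u)$ has diagonal covariance with entries in $[0.19,1]$, and $\mathrm{Cov}(b)\preceq I/m$. So for large $m$ and small $\eta$, the matrix $\Sigma=\mathrm{Cov}(\Phi(y))$ satisfies $I/10\preceq\Sigma\preceq2I$.

Put $\Psi=\Sigma^{-1/2}(\Phi-\mathbb E\Phi(y))$, and let $P$ be the law of $\Psi(y)$. It is isotropic and has a smooth positive density. It is a $C$-Lipschitz image of the product law of $(u,b)$ and $Z$, so its log-Sobolev constant is at most $C$. In particular $\Lambda\le C$.

**Lower bounds.** Let $F=\Sigma^{1/2}F_0\circ\Psi^{-1}$. Only the first $m$ components of $F_0$ are nonzero. The map $\Phi$ preserves the first $m$ coordinates, and they have mean zero. Hence
$$\langle T,F\rangle=\mathbb E[y\cdot F_0(y)]\ge cm.$$
By (9) and (10), $\gamma(F)\le C\sqrt m$ and $\sup\|DF\|_*\le Cm^{5/6}$. Lemma 1 and (1) give
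$$\sqrt{\kappa(\epsilon)}\ge(c-\epsilon)\sqrt d,\qquad K(T)\ge cd^{1/6}.$$
For small $\epsilon$, parts 2 and 3 of Theorem 2 give the query lower bounds.

**Value queries.** Let $h=f-\mathbb Ef(a)$, and let $a'$ be an independent copy of $a$. The estimator $a(f(a)-f(a'))$ is unbiased, with second moment $\mathbb E[|a|^2h^2]+d\,\mathbb Eh^2$.

By Herbst's argument, the log-Sobolev inequality gives $\mathbb Ee^{v\cdot a}\le e^{C|v|^2}$. Averaging over a Gaussian $v$ of small constant variance gives $\mathbb Ee^{c|a|^2}\le e^d$. The variational formula for entropy and the Poincaré inequality then yield
$$c\,\mathbb E[|a|^2h^2]\le\operatorname{Ent}(h^2)+d\,\mathbb Eh^2\le Cd\,\|\nabla f\|_P^2 .$$
So $Cd/\epsilon^2$ independent repetitions suffice. ∎

## C Proofs of Section 5

**Proposition 1.** The coordinates of $a$ are orthonormal in $L^2(P)$. By Bessel's inequality, the explanations at $x$ and $x'$ differ by at most
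$$\sigma^{-1}\big(\mathbb E|f(x+\sigma a)-f(x'+\sigma a)|^2\big)^{1/2}\le\frac L\sigma|x-x'| .\qquad∎$$

**Proposition 2.** Testing the representation in Theorem 1 on linear models gives $\mathbb E_QM=I$, so $K\ge1$. If $K=1$, then $\|M\|\le1$ and $\mathbb E_Q\operatorname{tr}M=d$. This forces $M=I$ almost surely. Conversely, a representation with $M=I$ gives $K\le1$.

Suppose $\mathbb E[af(a)]=\mathbb E_Q\nabla f$ for all models. For $f\in C_c^\infty$ and $i\ne j$,
$$\mathbb E_Q[y_j\partial_if-y_i\partial_jf]=\mathbb E[a_ia_jf(a)]-\mathbb E[a_ja_if(a)]=0 .$$
So $Q$ is rotation invariant. The identity $\mathbb E[|a|^2f(a)]=\mathbb E_Q\operatorname{div}(yf)$ then shows that $|a|^2\,dP$, and hence $P$, is rotation invariant.

Finally, suppose $P$ is rotation invariant. By the divergence theorem, $\mathbb E[af(a)\mid |a|=r]$ equals $r^2/d$ times the average of $\nabla f$ over the ball of radius $r$. Since $\mathbb E|a|^2/d=1$, mixing over $r$ gives a probability measure $Q$ with $\mathrm{LIME}_Pf=\mathbb E_Q\nabla f$. ∎
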